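# Exact Leading Constants for Rising Rested MAB with Linear Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rested multi-armed bandit (MAB) in which the mean reward of an arm grows linearly with its number of pulls. Its minimax regret was known to be $\tilde\Theta(T^{4/5}K^{3/5})$, and we determine it up to a factor $1+o(1)$. For every $K=o(T^{1/3})$ it is $(c_K+o(1))T^{4/5}(\Phi K)^{3/5}$, where $\Phi$ bounds the means and $c_K$ is given by a Brownian selection game. The constants $c_K$ converge to a limit between $1.12$ and $1.73$. For high probability guarantees with many arms, we find the optimal constant in closed form.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. The classical model assumes that the reward distributions never change. In a rested MAB, the distribution of an arm changes each time the arm is pulled. The arm is rising if its mean goes up, as happens when a worker gains experience or a model is trained for longer.

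Linear growth is the simplest form of rising rewards. Amichay and Mansour (2025) studied it with horizon $T$ and means bounded by $\Phi$. They proved a regret bound of $O(T^{4/5}(\Phi K)^{3/5}\ln(\Phi KT)^{1/5})$. For $\Phi=1$ and $36\le K\le T^{1/3}$ they gave a lower bound of $T^{4/5}K^{3/5}/64$. This identifies the exponents, but leaves open both the logarithm and the leading constant.

Two features of the model govern the constant. First, the value of an arm must be extrapolated from its slope, so $n$ pulls give information of order $n^3$. Second, exploring the arm we finally keep costs nothing, while a pull of any other arm can cost almost $\Phi$, even if that arm is optimal. The learner therefore buys information at a cube-root price, and pays only for the arms it discards. We prove that this description is asymptotically exact.

### 1.1 Our results

Throughout, $\Phi$ is fixed and $K=o(T^{1/3})$, which is the whole range where $T^{4/5}K^{3/5}$ is sublinear.

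- We design the R-ed-BS (Rested Brownian Simulation) algorithm, with expected regret at most $(c_K+o(1))T^{4/5}(\Phi K)^{3/5}$ under any $1$-sub-Gaussian noise. Here $c_K/3^{1/5}$ is the value of a stationary game whose only parameter is $K$.
- We prove a lower bound with the same constant $c_K$ for every policy, whether $K$ is fixed or grows with $T$.
- We show that $c_\infty=\lim_K c_K$ exists and that $1.12\le c_\infty\le1.73$. The upper estimate comes from an explicit strategy.
- We design the R-ed-SH (Rested Screen and Halve) algorithm. For many arms and small $\delta$, with probability $1-\delta$ its regret is at most
$$\Big(\tfrac53\big(\tfrac{27}2\big)^{1/5}+o(1)\Big)T^{4/5}(\Phi K)^{3/5}\ln(1/\delta)^{1/5}.$$
No policy has a smaller constant. So the logarithm in the earlier bound is needed at confidence $1-1/T$, although it is not needed in expectation.

### 1.2 Related Works

**Rising rested MAB.** The closest work is Amichay and Mansour (2025). We use their model, and their idea of hiding one slightly steeper line among steep lines. Heidari et al. (2016) showed that the optimal policy plays a single arm. Metelli et al. (2022) and Fiandri et al. (2024) bound the regret for concave rewards, and Cella et al. (2021) treat a parametric family. None of these works gives a sharp minimax constant.

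**Diffusion limits.** Replacing a statistical problem by a Gaussian limit goes back to Le Cam. For stationary bandits, see Kuang and Wager (2021), Fan and Glynn (2021) and Adusumilli (2025). Nearest to our game is Adusumilli (2026), who solves a minimax selection problem with two arms and a linear sampling cost. Our cost is concave and is waived for the selected arm, and our approximation holds uniformly in the number of arms.

**Best arm selection.** R-ed-SH follows median elimination (Even-Dar et al., 2006). Spending almost all samples in the first round to get a sharp constant is an idea of Hassidim et al. (2020), who study stationary arms.

## 2 Problem Setting and Preliminaries

**Rising rested MAB with linear drift.** There are $K\ge2$ arms and a known horizon $T$. The $n$-th pull of arm $i$ returns a reward $r_i(n)$ with mean $\mu_i(n)=L_in+b_i$, where $L_i,b_i\ge0$ and $\mu_i(T)\le\Phi$. The noises $r_i(n)-\mu_i(n)$ are independent and $1$-sub-Gaussian. Nonnegative means are implicit in Amichay and Mansour (2025), who charge at most $\Phi$ per pull.

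**Policies and regret.** Policies may be randomized. Let $s_i=\sum_{n\le T}\mu_i(n)$ and $s^*=\max_is_i$, and let $N_i$ be the final number of pulls of arm $i$. The regret of a run is
$$\Re=s^*-\sum_i\sum_{n\le N_i}\mu_i(n).$$
The minimax regret is $\Re^*=\inf_{\text{policy}}\sup_{\text{instance}}\mathbb E\,\Re$. We write $\Re^*_\delta$ for the infimum of the $r$ such that some policy has $\Pr[\Re>r]\le\delta$ on every instance.

**Lemma 1.** (a) For every arm $j$, $\Re\le s^*-s_j+\Phi\sum_{i\ne j}N_i$.

(b) Let $J$ be a most played arm, $D=T-N_J$ and $0<\epsilon\le1/2$. Then
$$\Re\ge(1-D/T)(s^*-s_J)+(1-\epsilon)\,T\min_iL_i\cdot\min\{D,\epsilon T\}.$$

By (b), no sequence of pulls beats $s^*$, so $\Re$ is also the dynamic regret.

**Notations.** Our units of time and regret, and our small parameter, are
$$n_0=\Big(\frac{3T^4}{\Phi^2K^2}\Big)^{1/5},\qquad R_0=\Phi Kn_0=3^{1/5}T^{4/5}(\Phi K)^{3/5},\qquad \eta=\frac{Kn_0}{T}=\Big(\frac{3K^3}{\Phi^2T}\Big)^{1/5}.$$
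They satisfy
$$R_0^2n_0^3=3T^4,\qquad R_0=\eta\Phi T,\qquad n_0=\frac{3K^2}{\Phi^2\eta^4}.\tag{1}$$
The condition $K=o(T^{1/3})$ means $\eta\to0$. The *least squares estimate* of $s_i$ is $T$ times the value of a fitted line at $(T+1)/2$.

**The selection game.** Arm $i$ is a process $X_i(u)=\theta_iu+W_i(u)$, where $\theta\in\mathbb R^K$ is unknown and the $W_i$ are independent standard Brownian motions. Each arm has a level $u_i$, initially $0$. A query raises the level of one arm by a chosen amount and shows its path up to the new level.

A strategy may be randomized. It makes a bounded number of adaptive queries, with a bound of its own choice, and then names an arm $J$. Writing $t_i=u_i^{1/3}$ and $\theta^*=\max_i\theta_i$, its loss is
$$\ell=\theta^*-\theta_J+\frac1K\sum_{i\ne J}t_i,$$
and its risk is $\mathbb E_\theta\ell$. Let $v_K$ be the minimax risk over $\theta\in\mathbb R^K$, and let $v_K(B)$ be the minimax risk over $[-B,B]^K$. We set $c_K=3^{1/5}v_K$.

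**Theorem 1.** (i) If $T\to\infty$ and $2\le K=o(T^{1/3})$, then
$$\Re^*=(1+o(1))\,c_K\,T^{4/5}(\Phi K)^{3/5}.$$
(ii) The $c_K$ are positive and finite, and they converge to a limit $c_\infty\in[1.12,\,1.73]$.

**Theorem 2.** If $K\to\infty$, $\delta\to0$ and $K^3\ln(1/\delta)=o(T)$, then
$$\Re^*_\delta=(1+o(1))\,\tfrac53\big(\tfrac{27}2\big)^{1/5}\,T^{4/5}(\Phi K)^{3/5}\ln(1/\delta)^{1/5}.$$

Both theorems remain true if the noise is known to be standard Gaussian.

**The revealing game.** The proofs use an easier game. In the *$B$-revealing game*, $\theta_i$ is disclosed as soon as $t_i\ge B$, and $t_i$ is replaced by $\min\{t_i,B\}$ in the loss. Let $w_K(B)$ be its minimax risk over $[-B,B]^K$. An ordinary strategy can be played in this game with no larger loss, so $w_K(B)\le v_K(B)\le v_K$. The converse holds up to a small error.

**Lemma 2.** Suppose a strategy for the $B$-revealing game has risk at most $\rho$ on $\mathbb R^K$. Then some ordinary strategy keeps all $t_i\le B$ and has risk at most $\rho+\sqrt{2\ln K/B^3}$ on $\mathbb R^K$.

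All lemmas are proved in the appendices.

## 3 Algorithm for Rising Rested MAB with Linear Drift

This section proves the upper bound in Theorem 1(i). The algorithm runs a strategy for the selection game with $\theta_i=s_i/R_0$, and answers its queries by pulling arms. The obstacle is that the noise is not Gaussian, and its unknown variance may change from pull to pull. We therefore average the rewards in blocks and add just enough Gaussian noise to reach a known variance.

In more detail, fix $\epsilon\in(0,1)$. By Lemma 2 with $B=K/\epsilon$, there is a strategy $\Sigma$ with risk at most $v_K+2\epsilon$ and all $t_i\le K/\epsilon$. Divide the pulls of each arm into blocks of length $m=\lceil\epsilon n_0\rceil$, with centers $x_1,x_2,\dots$.

For block $l$ of arm $i$, let $\bar r$ be the average reward. Let $\hat v=\min\{1,\mathrm{RSS}/m\}$, where RSS is the residual sum of squares of a line fitted to the block. With a fresh $Z\sim\mathcal N(0,1)$, put
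$$Y_{i,l}=\bar r+\sqrt{(1+\epsilon-\hat v)/m}\;Z.$$
For $l\ge2$, let $\hat s_{i,l}$ be the least squares estimate of $s_i$ from $(x_j,Y_{i,j})_{j\le l}$. Let $V_l$ be the variance it would have if each $Y_{i,j}$ had variance $(1+\epsilon)/m$, and let $g_l=R_0^2/V_l$.

**Algorithm 1: R-ed-BS (Rested Brownian Simulation)**

1. Input: $K,T,\Phi,\epsilon,\Sigma$.
2. Whenever $\Sigma$ asks for arm $i$ up to level $u$:
   - Pull arm $i$ until it has $l\ge2$ complete blocks with $g_l\ge u$.
   - Set $X_i(0)=0$ and $X_i(g_j)=g_j\hat s_{i,j}/R_0$ for $2\le j\le l$.
   - Fill the new intervals with independent Brownian bridges, and return the path up to $u$.
3. When $\Sigma$ names $J$, play $J$ in all remaining steps.

If the horizon arrives during step 2, the run ends there. By Lemma 9 in Appendix A, reaching level $t^3$ takes at most
$$(1+\epsilon)n_0t+2m\tag{2}$$
pulls. For $t\le K/\epsilon$ and small $\eta$ this is at most $T$. Hence step 2 is well defined on the table of rewards $(r_i(n))_{i\le K,\,n\le T}$, even if we ignore the horizon.

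**Overview of regret analysis.** Couple each $Y_{i,l}$ maximally with $Y'_{i,l}\sim\mathcal N(\mu_i(x_l),(1+\epsilon)/m)$, independently over $(i,l)$. The *ideal run* executes step 2 on $Y'$, with the same bridges and the same randomness for $\Sigma$, and ignores the horizon.

**Definition.** The good event $G$ is that $Y_{i,l}=Y'_{i,l}$ for every entry read by the ideal run.

**Lemma 3.** The ideal run has the law of $\Sigma$ in the selection game with $\theta_i=s_i/R_0$. Moreover, $\Pr[\bar G]\le C\eta^2$, where $C$ depends only on $\epsilon$ and $\Phi$.

**Theorem 3.** If $\eta\le\eta_0(\epsilon,\Phi)$, then on every instance R-ed-BS has
$$\mathbb E\,\Re\le R_0\big[(1+\epsilon)(v_K+2\epsilon)+5\epsilon\big].$$

*Proof.* For small $\eta$ we have $m\le2\epsilon n_0$ by (1). Under $G$, the algorithm follows the ideal run until that run or the horizon ends. So each $i\ne J$ has $N_i\le(1+\epsilon)n_0t_i+4\epsilon n_0$, where $J$ and $t_i$ belong to the ideal run. Lemma 1(a) gives $\Re/R_0\le(1+\epsilon)\ell+4\epsilon$. Here $\ell\ge0$ and $\mathbb E\ell\le v_K+2\epsilon$.

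Under $\bar G$ we use $\Re\le\Phi T=R_0/\eta$. This contributes at most $C\eta R_0\le\epsilon R_0$. ∎

## 4 High Probability Upper Bound for Rising Rested MAB with Linear Drift

This section proves the upper bound in Theorem 2. The algorithm screens all arms once and keeps a small fraction of them. The survivors are few enough to be compared accurately at little cost.

Let $\lambda=\ln(1/\delta)$ and $\epsilon\in(0,1/2]$. The round lengths and the numbers of survivors are
$$a_0=(9\lambda/2)^{1/5},\quad a_l=l^2\lambda^{1/5}/\epsilon,\qquad k_0=K,\quad k_1=\lceil\epsilon^2K\rceil,\quad k_{l+1}=\lceil k_l/2\rceil\qquad(l\ge1).$$

**Algorithm 2: R-ed-SH (Rested Screen and Halve)**

1. Input: $K,T,\Phi,\delta,\epsilon$.
2. For $l=0,1,\dots$, while $k_l\ge2$:
   - Pull each surviving arm $\lceil a_ln_0\rceil+1$ more times.
   - Estimate each $s_i$ by least squares from the pulls of this round.
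   - Keep the $k_{l+1}$ arms with the largest estimates.
3. Play the last survivor in all remaining steps.

**Overview of regret analysis.** We track how much the value of the best survivor drops in each round.

**Lemma 4.** Suppose $k$ values are estimated with independent centered $\sigma$-sub-Gaussian errors, and the $k'$ largest estimates are kept. With probability at least $1-2e^{-x}$, the best kept value is within
$$\sigma\sqrt{2x}+\sigma\sqrt{2\ln(ek/k')+2x/k'}$$
of the best value.

**Theorem 4.** In the regime of Theorem 2, with probability at least $1-\delta$, R-ed-SH has
$$\Re\le\big(\tfrac53(9/2)^{1/5}+O(\epsilon)+o(1)\big)R_0\lambda^{1/5}.$$

*Proof.* If round $l\ge1$ is played, then $k_l\le2(k_l-1)\le4\epsilon^2K2^{-l}$. Since $\sum_l l^22^{-l}=6$, all rounds together use at most $Kn_0(a_0+24\epsilon\lambda^{1/5})+4K$ pulls. This is $o(T)$, because $\eta\lambda^{1/5}\to0$.

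By Lemma 9, the errors in round $l$ are $R_0a_l^{-3/2}$-sub-Gaussian. Apply Lemma 4 to each round, conditionally on the past, with $x=\lambda+(l+2)\ln2$. The failure probabilities sum to at most $\delta$.

Since $\lambda$ and $k_1$ tend to infinity, round $0$ loses at most
$$(1+o(1))R_0a_0^{-3/2}\sqrt{2\lambda}=(\tfrac23+o(1))R_0a_0.$$
Round $l\ge1$ loses $O(R_0a_l^{-3/2}\sqrt{\lambda l})$, and these terms sum to $O(\epsilon^{3/2}R_0\lambda^{1/5})$. By Lemma 1(a), the regret is at most the total loss plus $\Phi$ times the number of pulls in step 2. The leading term is $\frac53R_0a_0$. ∎

## 5 Lower Bound for Rising Rested MAB with Linear Drift

We now turn any bandit policy into a strategy for the selection game. Two choices preserve the constant. All lines climb from near $0$ to near $\Phi$, so that a wasted pull costs almost $\Phi$. The intercepts are also slightly random. Known intercepts would give four times as much information about the slopes, and a perturbation too small to affect the values removes this advantage.

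**Theorem 5.** Fix $B\ge1$ and $\epsilon\in(0,1/10)$. If $\eta\le\eta_0(\epsilon,B,\Phi)$, then, already for standard Gaussian noise,
$$v_K(B)\le\frac{1+\epsilon}{1-5\epsilon}\cdot\frac{\Re^*}{R_0}+7\epsilon.$$

*Proof.* For $\theta\in[-B,B]^K$, consider the random profile
$$L_i=\frac{(1-3\epsilon)\Phi}{T}+\frac{2R_0\theta_i}{T^2},\qquad b_i=\epsilon\Phi+\zeta_i,$$
with independent $\zeta_i\sim\mathcal N(0,1/(\epsilon n_0))$.

*Simulating the rewards.* After subtracting known terms, the rewards of arm $i$ form a Gaussian vector $y$. Its mean is $\theta_id$, where $d_n=2R_0n/T^2$, and its covariance is $I+\mathbf1\mathbf1^\top/(\epsilon n_0)$. Write the covariance as $AA^\top$ with $A$ lower triangular, and let $q=A^{-1}d$. The coordinates of $A^{-1}y$ are independent $\mathcal N(\theta_iq_n,1)$.

Put $U_n=\sum_{j\le n}q_j^2$. We generate the $n$-th coordinate as $(X_i(U_n)-X_i(U_{n-1}))/q_n$, or as fresh noise if $q_n=0$. Thus level $U_n$ suffices to generate the first $n$ rewards with their exact law. Inverting their covariance and using (1),
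$$U_n=\frac{12}{n_0^3}\Big[\frac{n^3-n}{12}+\frac{n(n+1)^2}{4}\cdot\frac{\epsilon n_0}{n+\epsilon n_0}\Big]\le\frac{n^3+12\epsilon n_0n^2}{n_0^3}\le\Big(\frac n{n_0}+4\epsilon\Big)^3.$$

*The strategy.* Run a given policy on these rewards. Stop at time $T$, or earlier if the number of pulls outside the most played arm reaches $\epsilon T$. Name the most played arm. That number of pulls never decreases, so with $D$ taken from the full run,
$$\ell\le\theta^*-\theta_J+\frac{\min\{D,\epsilon T+1\}}{Kn_0}+4\epsilon.\tag{3}$$
In particular, for small $\eta$ we always have $\ell\le(1+\epsilon)\epsilon/\eta$. The loss is a function of the rewards and the policy's randomness, so we may compute its mean in the bandit model with random $\zeta$.

*Comparing loss and regret.* Let $G'$ be the event $\max_i|\zeta_i|\le\epsilon\eta\Phi$. Chebyshev's inequality and (1) give $\Pr[\overline{G'}]\le\eta^2/\epsilon^3$. So $\overline{G'}$ contributes at most $\epsilon$ to the risk when $\eta$ is small.

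Under $G'$, and for $2\eta B\le\epsilon$, the profile is a legal instance with $T\min_iL_i\ge(1-4\epsilon)\Phi$. Also $s^*-s_j\ge R_0(\theta^*-\theta_j-2\epsilon)$ for every $j$. There are two cases.

- If $D<\epsilon T$, the strategy names the most played arm of the full run. Lemma 1(b) and (3) give $\Re/R_0\ge(1-5\epsilon)(\ell-6\epsilon)$.
- If $D\ge\epsilon T$, Lemma 1(b) gives $\Re/R_0\ge(1-5\epsilon)\epsilon/\eta\ge\frac{1-5\epsilon}{1+\epsilon}\ell$.

Take expectations, then the supremum over $\theta$ and the infimum over policies. ∎

**High probability lower bound.** Here we first find how long the policy explores identical arms. We then make one arm as good as that amount of exploration can hide.

**Theorem 6.** In the regime of Theorem 2, already for standard Gaussian noise,
$$\Re^*_\delta\ge\big(\tfrac53(9/2)^{1/5}-o(1)\big)R_0\lambda^{1/5}.$$

*Proof.* Fix $\epsilon\in(0,1/12]$, and put $n_1=n_0\lambda^{1/5}$ and $R_1=R_0\lambda^{1/5}$. Then $Kn_1=o(T)$. Suppose a policy has $\Pr[\Re>\rho R_1]\le\delta$ on all instances. We may assume $\rho\le3$.

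In profile $\mathcal I_0$, every arm has mean $\epsilon\Phi+(1-2\epsilon)\Phi n/T$ at pull $n$. By Lemma 1(b), $D\le4Kn_1$ with probability at least $1/2$. So for some $x\in[0,4]$, the event $x\le D/(Kn_1)\le x+\epsilon$ has probability at least $\epsilon/10$.

Let $M=\lfloor(x+2\epsilon)n_1\rfloor$. On this event, at most $K(x+\epsilon)/(x+2\epsilon)\le K(1-\epsilon/5)$ arms other than $J$ have more than $M$ pulls. Averaging over arms, for large $K$ there is an arm $i$ such that
$$E=\{x\le D/(Kn_1)\le x+\epsilon,\ J\ne i,\ N_i\le M\}$$
has probability at least $\epsilon^2/100$ under $\mathcal I_0$.

Let $\Delta=(1-\epsilon)\sqrt2\,(x+2\epsilon)^{-3/2}$ and $\beta=2\Delta R_1/T^2$. Profile $\mathcal I_1$ adds $\beta(n-(M+1)/2)$ to $\mu_i(n)$. It is legal because $\beta T\to0$, and it raises $s_i$ by $\Delta R_1(1-M/T)$.

The event $E$ depends on arm $i$ only through its first $M$ rewards. Under $\mathcal I_0$ their log likelihood ratio is $\mathcal N(-z^2/2,z^2)$, where by (1)
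$$z^2=\beta^2(M^3-M)/12\le2(1-\epsilon)^2\lambda.$$
By Chebyshev's inequality, it falls below $-z^2/2-15z/\epsilon$ with probability at most $\epsilon^2/225$. Hence, for large $\lambda$,
$$\Pr[E\mid\mathcal I_1]\ge\frac{\epsilon^2}{200}\,e^{-z^2/2-15z/\epsilon}>\delta.$$
On $E$, Lemma 1(b) gives $\Re\ge(1-3\epsilon)(\Delta+x)R_1$ in $\mathcal I_1$. Therefore
$$\rho\ge(1-3\epsilon)\Big[(1-\epsilon)\min_{t>0}\big(t+\sqrt2\,t^{-3/2}\big)-2\epsilon\Big].$$
The minimum is $\frac53(9/2)^{1/5}$, and $\epsilon$ is arbitrary. ∎

Theorem 6 and Theorem 4, with $\epsilon\to0$, prove Theorem 2.

## 6 The Leading Constant for Rising Rested MAB with Linear Drift

Theorem 3 involves $v_K$, while Theorem 5 involves $v_K(B)$. This section closes the gap and bounds the constant. For fixed $K$, a cheap first look at the arms confines the drifts to a bounded range.

**Lemma 5.** For $B\ge1$,
$$v_K\le w_K(B)+\sqrt{2\ln K/B^3}+B^{-1/3}+7K\sqrt B\,e^{-B/32}.$$

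This error is not uniform in $K$. For growing $K$, we show that a strategy for many arms can be used with fewer arms. We learn a few random arms exactly and fill the missing places with simulated copies of them. The strategy can hardly tell the copies from the real arms, so the real arms bear about their proportional share of the cost.

**Lemma 6.** For $B\ge1$, $k\ge2$ and $K\ge k^2$,
$$w_k(B)\le\Big(1+\frac1B\Big)\frac{k}{k-1}\,v_K(B)+\frac{6B^5}{\sqrt k}.$$

The last two lemmas give the numerical bounds. Their proofs use only Lemma 2.

**Lemma 7.** $\sup_Kv_K<\infty$ and $\limsup_Kv_K\le1.387$.

**Lemma 8.** Every $v_K$ is positive, and $\liminf_Kv_K\ge(8/15)^{3/5}\,\Gamma(4/5)/\Gamma(7/5)>0.8998$.

*Proof of Theorem 1.* Take $B_k=1+\ln^2k$. Lemmas 5 and 6 give a sequence $\epsilon_k\to0$ such that
$$v_k\le(1+\epsilon_k)\,v_K(B_k)+\epsilon_k\qquad\text{for all }K\ge k^2.\tag{4}$$
Since $v_K(B_k)\le v_K$, we get $\limsup_kv_k\le\liminf_Kv_K$, so the limit $v_\infty$ exists. Lemmas 7 and 8, multiplied by $3^{1/5}=1.2457\ldots$, complete (ii).

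For (i), Theorem 3 gives $\Re^*/R_0\le v_K+o(1)$. For the reverse inequality, it suffices to consider subsequences on which $K$ is constant or tends to infinity.

- If $K$ is constant, Theorem 5 gives $\liminf\Re^*/R_0\ge w_K(B)$ for every $B$. Let $B\to\infty$ and use Lemma 5.
- If $K\to\infty$, Theorem 5 and (4) give $\liminf\Re^*/R_0\ge(v_k-\epsilon_k)/(1+\epsilon_k)$ for every $k$. The right side tends to $v_\infty$, and so does $v_K$.

Finally $\inf_Kv_K>0$, so the additive error is also a relative error. ∎

## 7 Discussion

The minimax regret of rising rested MAB with linear drift is, to first order, the value of a stationary selection game. The horizon and the reward range enter only through the scale $R_0$. Sub-Gaussian noise with unknown and changing variance is no harder than standard Gaussian noise.

In expectation, we do not have a closed form for $c_K$ or $c_\infty$. R-ed-BS attains $c_K$ when it is given a near-optimal strategy for the game, and with the explicit strategy of Lemma 7 it attains $1.73$ for large $K$. That strategy keeps testing arms against its original baseline even after it finds a better arm, so we do not expect it to be optimal. At high confidence with many arms, a fixed schedule is already optimal and the constant is $2.8048\ldots$. The high confidence constant for a fixed number of arms remains open.

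## A Concentration Lemmas

**Lemma 9.** Take $l\ge2$ consecutive blocks of length $m\ge1$ in $\{1,\dots,T\}$. Suppose we observe $\mu_i$ at their centers with independent centered errors of variance $\sigma^2/m$. The least squares estimate of $s_i$ is unbiased, with variance at most
$$\sigma^2R_0^2\Big(\frac{n_0}{(l-1)m}\Big)^3.$$
The same holds with sub-Gaussian variance proxies in place of variances.

*Proof.* The estimate is linear in the observations. It is unbiased because $s_i=T\mu_i((T+1)/2)$. Let $n=lm$. The mean of the centers is at distance $d\le(T-n)/2$ from $(T+1)/2$. So the variance, or the proxy, is
$$\sigma^2T^2\Big[\frac1n+\frac{12d^2}{m^3(l^3-l)}\Big]\le\sigma^2T^2\,\frac{n^2+3(T-n)^2}{m^3(l^3-l)}\le\frac{3\sigma^2T^4}{((l-1)m)^3}.$$
Now use (1). ∎

**Lemma 10.** The total variation distance between $Y_{i,l}$ and $\mathcal N(\mu_i(x_l),(1+\epsilon)/m)$ is $O(\epsilon^{-3/2}m^{-1/2})$.

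*Proof.* Let $\xi_1,\dots,\xi_m$ be the noises in the block. They have variance at most $1$ and uniformly bounded fourth moments. Put $S=m^{-1/2}\sum_j\xi_j$ and $v=\mathbb ES^2\le1$. We must compare $S+\sqrt{1+\epsilon-\hat v}\,Z$ with $\mathcal N(0,1+\epsilon)$.

We have $\mathrm{RSS}=\|\xi\|^2-\|P\xi\|^2$ for an orthogonal projection $P$ of rank two, and $\mathbb E\|P\xi\|^2\le2$. Hence $\mathbb E|\hat v-v|=O(m^{-1/2})$. Two normal laws with the same mean and variances $a,a'\ge\epsilon$ are within $|a-a'|/\epsilon$ in total variation. Conditioning on $\xi$, we may therefore replace $\hat v$ by $v$ at a cost of $O(\epsilon^{-1}m^{-1/2})$.

For a Borel set $A$, the function $f(x)=\Pr[x+\sqrt{1+\epsilon-v}\,Z\in A]$ has $|f'''|=O(\epsilon^{-3/2})$. Following Lindeberg, replace the $\xi_j$ one at a time by centered Gaussians of the same variance. By Taylor's theorem, each replacement changes $\mathbb Ef(S)$ by $O(\epsilon^{-3/2}m^{-3/2})$. After $m$ replacements the law is $\mathcal N(0,1+\epsilon)$. ∎

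## B Proofs from Section 2

**Proof of Lemma 1.** For (a), arm $j$ collects at least $s_j-\Phi(T-N_j)$, and the other arms collect a nonnegative amount.

For (b), summing the arithmetic progressions gives
$$\Re=\sum_i\frac{N_i}T(s^*-s_i)+\frac12\sum_iL_iN_i(T-N_i).$$
Keep only the term $i=J$ of the first sum. For the second sum,
$$\sum_iN_i(T-N_i)=T^2-\sum_iN_i^2\ge\max\{2D(T-D),\,DT\}.$$
If $D\le T/2$, then $D(T-D)\ge(1-\epsilon)T\min\{D,\epsilon T\}$. Otherwise $DT/2\ge T^2/4\ge\epsilon(1-\epsilon)T^2$. ∎

**Proof of Lemma 2.** Let $U=B^3$ and $\tilde\theta_i=X_i(U)/U$. On $[0,U]$, the process $X_i(u)-u\tilde\theta_i$ is a Brownian bridge independent of $\tilde\theta_i$. Draw fresh standard normals $Z_i$ and put $\tilde X_i(u)=X_i(u)+uZ_i/\sqrt U$. Given $\tilde\theta$, these are independent Brownian motions on $[0,U]$ with drifts $\tilde\theta_i$.

Run the revealing strategy on $\tilde X$. When it takes an arm to level $U$, we know $\tilde\theta_i$. We disclose it and simulate any further path ourselves. The expected loss with respect to $\tilde\theta$ is at most $\rho$, and
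$$\theta^*-\theta_J\le(\theta^*-\tilde\theta^*)+(\tilde\theta^*-\tilde\theta_J)+\max_i(\tilde\theta_i-\theta_i).$$
The first term has nonpositive mean by Jensen's inequality. The last is a maximum of $K$ variables with law $\mathcal N(0,1/U)$, so its mean is at most $\sqrt{2\ln K/U}$. ∎

## C Proofs from Sections 3 and 4

**Proof of Lemma 3.** In the ideal run, the estimates of one arm are jointly Gaussian. For $l\le l'$, the difference $\hat s_{i,l}-\hat s_{i,l'}$ is a linear unbiased estimate of zero. By the Gauss–Markov theorem it is uncorrelated with $\hat s_{i,l'}$, so $\mathrm{Cov}(\hat s_{i,l},\hat s_{i,l'})=V_{l'}\le V_l$. This structure is standard in sequential analysis (Jennison and Turnbull, 1997).

It follows that $X_i(g_l)$ has mean $\theta_ig_l$ and that $\mathrm{Cov}(X_i(g_l),X_i(g_{l'}))=g_l$. With the bridges, the $X_i$ are independent Brownian motions with drifts $\theta_i$.

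Whether the ideal run reads entry $(i,l)$ is decided without looking at it, and so is independent of the pair $(Y_{i,l},Y'_{i,l})$. By Lemma 10, $\Pr[\bar G]$ is at most $O(\epsilon^{-3/2}m^{-1/2})$ times the expected number of entries read.

We have $\mathbb E\sum_it_i\le K(v_K+2\epsilon)+K/\epsilon$, where the last term accounts for arm $J$. By (2) and Lemma 7, the expected number of entries read is $O_\epsilon(K)$. Finally $K/\sqrt{n_0}=\Phi\eta^2/\sqrt3$ by (1). ∎

**Proof of Lemma 4.** Let $z^2=2\ln(ek/k')+2x/k'$. The probability that some $k'$ errors all exceed $\sigma z$ is at most $(ek/k')^{k'}e^{-k'z^2/2}=e^{-x}$. The error of the best arm is below $-\sigma\sqrt{2x}$ with probability at most $e^{-x}$.

Suppose neither happens and the best arm is dropped. Then some kept arm has error at most $\sigma z$, and its estimate is at least that of the best arm. ∎

## D Proofs from Section 6

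We use the following fact twice. On $[0,U]$, Brownian motions whose drifts differ by $d$ are within $|d|\sqrt U/2$ in total variation. This follows from Pinsker's inequality.

**Proof of Lemma 5.** We build a strategy for the $B$-revealing game on all of $\mathbb R^K$ and then apply Lemma 2.

Query every arm to level $1/B$. This gives estimates $\hat\theta_i\sim\mathcal N(\theta_i,B)$. Let $h=\max_i\hat\theta_i$, and keep the arms with $\hat\theta_i\ge h-B/2$. Then run a strategy that nearly attains $w_K(B)$. For a kept arm, feed it the path $X_i(1/B+u)-X_i(1/B)-hu$. For every other arm, feed it a simulated path with drift $-B$. If it names a simulated arm, name any kept arm instead.

Let $E=\max_i|\hat\theta_i-\theta_i|$. If $E\le B/4$, the best arm is kept, and the shifted drifts of the kept arms lie in $[-3B/4,B/4]$. Since the cube root is subadditive, our loss exceeds that of the inner strategy by at most $B^{-1/3}$.

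If $E>B/4$, our loss is at most $B/2+2E+B\le8E$. This contributes at most
$$8K\cdot2\sqrt{B/2\pi}\;e^{-B/32}\le7K\sqrt B\,e^{-B/32}.\qquad∎$$

**Proof of Lemma 6.** Let $\Sigma$ have risk at most $\rho$ on $[-B,B]^K$. By relabeling the arms at random, we may assume that $\Sigma$ treats them symmetrically.

*Construction.* We are given $k$ real arms in the $B$-revealing game. Draw $m=\lceil\sqrt k\rceil$ of them uniformly with replacement and disclose their drifts, at a cost of at most $mB/k\le2B/\sqrt k$. Add $K-k$ simulated arms whose drifts cycle through these $m$ values. Run $\Sigma$ on all $K$ arms, replaying stored paths where needed. If it names a copy, name the original.

Condition on the draw, and let $\vartheta\in[-B,B]^K$ be the resulting drift vector. Our term $\theta^*-\theta_J$ equals that of $\Sigma$. It remains to compare $\frac1k\sum_{i\le k}\mathbb E\min\{t_i,B\}$ with the sampling cost of $\Sigma$, which is $\gamma=\frac1K\mathbb E\sum_{j\ne J}t_j$.

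*Swapping two arms.* For a real arm $i$ and a copy $j$, we claim that
$$\mathbb E\min\{t_i,B\}\le\mathbb E\min\{t_j,B\}+B\Pr[t_j>B^2]+B^4|\vartheta_i-\vartheta_j|.\tag{5}$$
Consider a second run, marked by primes, in which the drifts of $i$ and $j$ are exchanged. By symmetry, $(t'_j,t'_i)$ has the law of $(t_i,t_j)$. Give both runs the same internal randomness and the same paths for all other arms. Couple the paths of $i$ and $j$ so that they agree between the runs on $[0,B^6]$, except with probability at most $B^3|\vartheta_i-\vartheta_j|$.

Suppose they agree and $t'_i\le B^2$. Then the runs coincide until they end or both take $t_j$ above $B^2$. In either case $\min\{t'_j,B\}=\min\{t_j,B\}$. Since $\Pr[t'_i>B^2]=\Pr[t_j>B^2]$, this proves (5).

*Averaging.* Let $F$ and $\hat F$ be the empirical distribution functions of the real drifts and the copied drifts. The quantile coupling pairs a uniform real arm with a uniform copy so that the mean of $|\vartheta_i-\vartheta_j|$ is $\int|F-\hat F|$. Average (5) over this coupling. A copy $j\ne J$ contributes at most $(1+1/B)t_j$ to the first two terms, and $J$ contributes at most $2B$. Hence
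$$\frac1k\sum_{i\le k}\mathbb E\min\{t_i,B\}\le\Big(1+\frac1B\Big)\frac{K}{K-k}\,\gamma+\frac{2B}{K-k}+B^4\int_{-B}^B|F-\hat F|.$$

Each of the $m$ draws has weight at most $2/m$ in $\hat F$. So, over the draw, $\hat F(x)$ has mean $F(x)$ and variance at most $1/(2m)$. The integral therefore has mean at most $2B/\sqrt k$. Adding the terms, our risk is at most $(1+1/B)\frac k{k-1}\rho+6B^5/\sqrt k$. ∎

**Proof of Lemma 7.** Let $B=1+\ln K$, $a=27/64$ and $g=8/27$. By Lemma 2 it suffices to play the $B$-revealing game, as follows.

1. Disclose $m=\lceil\sqrt K\rceil$ arms drawn uniformly with replacement. Let $h$ be their largest drift.
2. Raise each other arm through $t_i=B/K,2B/K,\dots,B$. Stop when the observed path of $X_i(u)-(h+g)u$ has touched $-a$, or when the arm is disclosed.
3. Name the best disclosed arm.

Step 1 costs at most $mB/K$. By exchangeability, the expected fraction of arms with $\theta_i>h$ is at most $1/(m+1)$, so these arms cost at most $B/(m+1)$. Every remaining arm has $\mathbb Et_i\le\mathbb E\tau^{1/3}+B/K$, where $\tau$ is the time at which a Brownian motion with drift $-g$ hits $-a$.

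Let $d=\theta^*-h$. The best arm stays undisclosed with probability at most $e^{-2a(d-g)}$, and in that case we lose at most $d$. Since $de^{-2a(d-g)}\le e^{2ag-1}/(2a)$, the risk is at most
$$\mathbb E\tau^{1/3}+\frac{e^{2ag-1}}{2a}+O(B/\sqrt K).$$

The density of $\tau$ is $a(2\pi u^3)^{-1/2}e^{-(a-gu)^2/(2u)}$. In terms of the modified Bessel functions $\mathsf K_\nu$,
$$\mathbb E\tau^{1/3}=\Big(\frac ag\Big)^{1/3}\frac{\mathsf K_{1/6}(ag)}{\mathsf K_{1/2}(ag)}=\frac98\cdot\frac{\mathsf K_{1/6}(1/8)}{\mathsf K_{1/2}(1/8)}<\frac98\cdot\frac{2.299}{3.128}<0.827.$$
The second term is $\frac{32}{27}e^{-3/4}<0.560$. ∎

**Proof of Lemma 8.** For positivity, suppose a strategy has risk at most $\rho>0$. Under $\theta=0$, some arm $i$ has $\Pr[J=i]\le1/2$. By Markov's inequality, the event $\{J\ne i,\ t_i\le4K\rho\}$ has probability at least $1/4$. Changing $\theta_i$ to $1$ gives $\rho\ge1/4-(4K\rho)^{3/2}$, so $\rho$ is bounded away from zero.

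For the limit, we give one random arm a drift $\Delta>0$. Steps 1 and 2 limit how fast any strategy can find it. Steps 3 and 4 choose a law for $\Delta$ under which no search length helps. Put $\kappa=3/4$ and $H=51/32$.

*Step 1: an elementary inequality.* For all $w\in\mathbb R$ and $u\ge0$,
$$e^{w-u/2}+\tfrac12e^{-w/2-u/8}+\tfrac3{32}e^{-8w-32u}\ge H-\kappa u^{1/3}.\tag{6}$$
Let $\psi(p)=1-p+p\ln p$, with $\psi(0)=1$. Then $e^z\ge1-\psi(p)+pz$ for every $p\ge0$. Apply this to the three exponentials with $p=(p_1+3p_2)/4$, $p_1$ and $p_2$ respectively. The terms in $w$ cancel, and the left side of (6) is at least $H-\alpha-\beta u$, where
$$\alpha=\psi\Big(\frac{p_1+3p_2}4\Big)+\frac{\psi(p_1)}2+\frac{3\psi(p_2)}{32},\qquad\beta=\frac{3p_1}{16}+\frac{27p_2}8.$$
With $t=u^{1/3}$, we need $\alpha+\beta t^3\le3t/4$. By convexity, it is enough to check the two endpoints in each row below.

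| Range of $t$ | $(p_1,p_2)$ | $\alpha\le$ | $\beta$ | $\alpha+\beta t^3$ at the endpoints, at most |
|---|---|---|---|---|
| $[0,\ 0.45]$ | $(1,\ 1)$ | $0$ | $3.5625$ | $0,\ 0.325$ |
| $[0.45,\ 0.62]$ | $(1.4,\ 0.2)$ | $0.234$ | $0.9375$ | $0.320,\ 0.458$ |
| $[0.62,\ 0.9]$ | $(1.4,\ 0.04)$ | $0.366$ | $0.3975$ | $0.461,\ 0.656$ |
| $[0.9,\ 1.45]$ | $(1,\ 0)$ | $0.498$ | $0.1875$ | $0.635,\ 1.070$ |
| $[1.45,\ 1.85]$ | $(0.5,\ 0)$ | $0.786$ | $0.09375$ | $1.072,\ 1.380$ |
| $[1.85,\ 2.2]$ | $(0.2,\ 0)$ | $1.134$ | $0.0375$ | $1.372,\ 1.534$ |

For $t\ge2.2$ the right side of (6) is negative.

*Step 2: a bound along the whole run.* Let $B=1+\ln K$. By Lemma 2, there is a strategy with all $t_i\le B$ and risk at most $\rho=v_K+o(1)$. Pad it with empty queries so that it makes exactly $N$ queries.

Let $u_{i,n}$ be the levels after $n$ queries, and let $S_n=\frac1K\sum_iu_{i,n}^{1/3}\le B$. Fix $\Delta>0$ and put $y=\kappa\Delta^{2/3}$. With $w=\Delta X_i(u_{i,n})$ and $u=\Delta^2u_{i,n}$, define
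$$Z_{i,n}=e^{w-u/2},\qquad Q_{i,n}=\min\Big\{H,\ \tfrac12e^{-w/2-u/8}+\tfrac3{32}e^{-8w-32u}\Big\}.$$
By (6), $\min\{Z_{i,n},H\}+Q_{i,n}\ge H-y\,u_{i,n}^{1/3}$. This is immediate if either truncation is active.

Under $\theta=0$, each $Q_i$ is a supermartingale in $[0,H]$ that starts at $H-1$. The conditional variance of one of its steps is at most the conditional expected increase of $(H-Q_i)^2$. So these variances have expected sum at most $H^2$.

Each query moves a single arm, chosen from the past. Hence the martingale part $M_n$ of $\frac1K\sum_iQ_{i,n}$, started at zero, has $\mathbb E_0M_N^2\le H^2/K$. By Doob's inequality, $\xi=\max_n|M_n|$ has $\mathbb E_0\xi\le2H/\sqrt K$. Since $\frac1K\sum_iQ_{i,n}\le H-1+\xi$, we get for all $n$
$$\frac1K\sum_i\min\{Z_{i,n},H\}\ge(1-yS_n)_+-\xi.\tag{7}$$

*Step 3: change of measure.* Give a uniformly random arm drift $\Delta$ and all others drift $0$. When that arm is $i$, the likelihood ratio against $\theta=0$ after $n$ queries is $Z_{i,n}$. The increment $S_{n+1}-S_n$ is chosen before the next answer is seen. So by (7),
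$$\mathbb ES_N=\mathbb E_0\sum_{n<N}(S_{n+1}-S_n)\frac1K\sum_iZ_{i,n}\ge\mathbb E_0\int_0^{S_N}(1-ys)_+\,ds-B\,\mathbb E_0\xi.$$
Here we used that a left Riemann sum of a non-increasing function is at least its integral. Similarly,
$$\mathbb E[\theta^*-\theta_J]=\Delta\,\mathbb E_0\frac1K\sum_{i\ne J}Z_{i,N}\ge\Delta\,\mathbb E_0\Big[(1-yS_N)_+-\xi-\frac HK\Big].$$
Waiving the cost of $J$ saves at most $B/K$. Therefore
$$\rho\ge\mathbb E_0f(S_N,\Delta)-\frac{5(B+\Delta)}{\sqrt K},\qquad f(S,\Delta)=\int_0^S(1-ys)_+\,ds+\Delta(1-yS)_+.\tag{8}$$

*Step 4: the law of $\Delta$.* Let $\omega$ have the Gamma law with shape $7/5$ and scale $1$, and set $\Delta=(2/(5\kappa\omega))^{3/5}$. Then $\omega=\frac25\kappa^{3/2}y^{-5/2}$, and $y$ has density proportional to $y^{-9/2}e^{-\omega}$. We have
$$\partial_Sf=(1-yS-\Delta y)\mathbf 1\{y<1/S\},\qquad\frac{d}{dy}\Big[\Big(\frac1y-S\Big)e^{-\omega}\Big]=\kappa^{3/2}y^{-9/2}e^{-\omega}(1-yS-\Delta y).$$
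The expression in square brackets vanishes at $y=0$ and at $y=1/S$. So $\partial_Sf$ has mean zero for every $S>0$. It is dominated by $1+\Delta y=1+2/(5\omega)$, which is integrable. Thus, for every $S$,
$$\mathbb E_\Delta f(S,\Delta)=\mathbb E_\Delta f(0,\Delta)=\mathbb E\Delta=\Big(\frac8{15}\Big)^{3/5}\frac{\Gamma(4/5)}{\Gamma(7/5)}.$$
The law of $S_N$ under $\theta=0$ does not depend on $\Delta$. Averaging (8) over $\Delta$ and letting $K\to\infty$ completes the proof. ∎
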